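# LTL Verification Is Undecidable for Most Wide Hard Attention Decoders with Rotary Encodings and Large Alphabets

Claude

*Autonomous unpublished manuscript*

## Abstract

Hard attention transformers (HATs) without positional encoding can be translated exactly into Linear Temporal Logic (LTL), so a solver can check whether a formula is a sufficient reason for a classification. We show that with causal masking and rotary encodings this check becomes undecidable, even for random weights. We consider single-head HATs in exact arithmetic with $L\ge2$ layers, a continuous unbounded activation such as ReLU, an aperiodic rotary encoding such as the standard one, and a model dimension greater than $2L+2$ times the head dimension. For almost all layer weights, an open set of embeddings of eight symbols makes the check undecidable. Hence it is undecidable for a Gaussian random HAT with probability tending to one as the alphabet grows. Softmax attention behaves in the opposite way. Fix a masked softmax transformer with standard components and rotary angles. For almost every classification threshold, the same check, over inputs of all lengths, reduces in polynomial time to LTL satisfiability, given access to the digits of the weights.

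## 1 Introduction

Transformers (Vaswani et al., 2017) are difficult to analyse, and one response has been to translate them into logics for which solvers exist. The best understood case is hard attention, where each position reads exactly one position. Without positional encoding, a hard attention transformer (HAT) is equivalent to a formula of Linear Temporal Logic (LTL) (Yang et al., 2024; Jerad et al., 2025), and its verification is decidable (Bergsträßer et al., 2025). Anonymous (2027) implement such a translation for unmasked HATs. Over alphabets of up to 1000 symbols they also extract *sufficient reasons*, formulas whose models are all classified like a given input. They leave positional encodings and masking for future work.

The natural next model is a masked HAT with rotary encodings (Su et al., 2024). These change only the attention scores, so the feature vectors still range over a finite set, which is the fact behind the translation. Periodic encodings fit into temporal logic with modular predicates (Yang et al., 2024; Jerad et al., 2026). Aperiodic ones can produce non-regular languages, as observed at fixed precision in arXiv:2612.47198, but this alone does not prevent verification. Verification is known to be undecidable for some other transformer variants (Sälzer et al., 2025; Yang et al., 2026), by proofs that design a transformer for each instance. A user is in a different position, with one transformer, obtained from a random process, and many formulas to check.

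We show that the user's problem is typically undecidable. Take a masked single-head HAT with at least two layers, a continuous unbounded activation, an aperiodic rotary encoding, and a model dimension that is large compared with depth times head dimension. For almost all layer weights, eight symbols with embeddings in a certain open set make it undecidable whether a formula is a sufficient reason (Theorem 3.1). A large random alphabet contains such symbols with high probability (Corollary 1). These HATs have no exact encoding in any formalism that can be effectively checked against LTL. We know of no earlier undecidability theorem for random transformers.

We then show that hard attention is the cause. For a fixed masked softmax transformer with standard components and algebraic rotary angles, and for almost every threshold, the problem is solvable in polynomial space given the digits of the weights (Theorem 4.1). In this setting the hard attention idealisation is harder to verify than the model it idealises. Both theorems concern exact real arithmetic and inputs of unbounded length.

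The question of whether undecidability survives perturbation comes from hybrid systems (Henzinger & Raskin, 2000; Asarin & Bouajjani, 2001). Programming a random transformer through its embeddings was explored experimentally by Zhong & Andreas (2024). Our softmax argument follows work on continuity and on replacing long inputs by short ones (Pasten et al., 2025; Izzo et al., 2025; Furuya et al., 2026; see also arXiv:2612.44736). Here the short input must also satisfy the formula and be accurate to an exponentially small error.

## 2 Preliminaries

Vectors are rows, $x[s]$ is the $s$-th component of $x$, and $|x|$ is its maximum norm. Words over a finite alphabet $\Sigma$ are non-empty. "Almost every" refers to Lebesgue measure.

### 2.1 Transformers with Rotary Encodings

A *rotary encoding* is a block-diagonal $d'\times d'$ matrix $\mathbf R$ whose blocks rotate $d'/2$ planes by given angles. It is *aperiodic* if some angle is an irrational multiple of $\pi$. The standard angles $10000^{-2k/d'}$, for $0\le k<d'/2$, are algebraic numbers and give an aperiodic encoding.

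Fix $\mathbf R$, a depth $L$, a model dimension $d$, and a continuous activation $\sigma:\mathbb R\to\mathbb R$, applied componentwise. The *weights* of a HAT $T$ are its *embeddings* $\mathbf e_a\in\mathbb R^d$, for $a\in\Sigma$, and its *layer weights*. The latter are $d\times d'$ matrices $\mathbf Q^\ell,\mathbf K^\ell,\mathbf V^\ell$ and $d'\times d$ matrices $\mathbf O^\ell$ for $1\le\ell\le L$, a vector $\mathbf u\in\mathbb R^d$, and a threshold $\theta$.

On a word $w=w_1\cdots w_n$, let $\mathbf x^0_i=\mathbf e_{w_i}$. In layer $\ell$, position $i$ gives each position $j\le i$ the *score*
$$\mathbf x_i^{\ell-1}\mathbf Q^\ell\,\mathbf R^{j-i}\,(\mathbf x_j^{\ell-1}\mathbf K^\ell)^{T}.$$
It *attends* to the leftmost $j$ of maximal score, and its new *feature vector* is
$$\mathbf x_i^\ell=\sigma(\mathbf x_j^{\ell-1}\mathbf V^\ell\mathbf O^\ell)+\mathbf x_i^{\ell-1}.$$
We put $\mathrm{out}(w)=\mathbf x^L_n\cdot\mathbf u$, and $T(w)=\mathtt{True}$ iff $\mathrm{out}(w)>\theta$. This is the model of Anonymous (2027) with masking, a rotary encoding, and a linear read-out at the last position.

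For *softmax transformers* we allow more general layers. A head has query, key and value maps $q,k,v$. At position $i$ it returns the average of the vectors $v(\mathbf x_j^{\ell-1})$, $j\le i$, with weights proportional to $\exp\big(q(\mathbf x_i^{\ell-1})\mathbf R^{j-i}k(\mathbf x_j^{\ell-1})^T\big)$. A further map computes $\mathbf x_i^\ell$ from $\mathbf x_i^{\ell-1}$ and the outputs of any number of heads.

We require these maps to be *standard*. This means that they are independent of position and input length, locally Lipschitz, and computable on bounded sets to $p$ bits in time $p^{O(1)}$ from the first $p^{O(1)}$ digits of the weights. This covers affine maps, feed-forward networks with ReLU, GELU or gating, and layer normalisation with a positive stabilising constant.

### 2.2 Linear Temporal Logic

We use LTL with past (Lichtenstein et al., 1985). Formulas are built from symbols and $\top$ using Boolean connectives, until ($\mathsf U$), since ($\mathsf S$) and yesterday ($\mathsf Y$), and are evaluated at the first position. We need three known facts.

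- Every first-order definable set of words is effectively LTL definable (Kamp, 1968; Gabbay et al., 1980). No next operator is needed, since $\top\,\mathsf U\,\neg(\top\,\mathsf U\,\neg\psi)$ evaluates a past formula $\psi$ at the last position. In this way a single word $w$ is defined by a formula $\varphi_w$ of length $O(|w|)$.
- A formula $\varphi$ has an equivalent nondeterministic automaton with $2^{O(|\varphi|)}$ states, whose runs can be generated in polynomial space (Lichtenstein et al., 1985).
- LTL satisfiability is PSPACE-complete (Sistla & Clarke, 1985; De Giacomo & Vardi, 2013).

A formula $\varphi$ with $w\models\varphi$ is a *sufficient reason* for $w$ if $T(w')=T(w)$ for all $w'\models\varphi$. For a fixed transformer $T$, we study two problems.

- $\mathrm{SR}(T)$: given $\varphi$ and $w$, is $\varphi$ a sufficient reason for $w$?
- $\mathrm{Ver}(T)$: given $\varphi$ and a Boolean value $b$, does $T(w')=b$ hold for all $w'\models\varphi$?

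## 3 Undecidability for Hard Attention

Real weights can contain undecidable information. The following definition excludes this trivial source of hardness by asking for one reduction that works on a whole neighbourhood.

**Definition 1.** *A HAT is* robustly undecidable *if there are a word $w_0$, a computable map $\mathcal M\mapsto\varphi_{\mathcal M}$ from two-counter machines to formulas satisfied by $w_0$, and a neighbourhood of its weights with the following property. For every HAT in the neighbourhood, $\varphi_{\mathcal M}$ is a sufficient reason for $w_0$ iff $\mathcal M$ does not halt from zero counters.*

Halting is undecidable (Minsky, 1967). Hence $\mathrm{SR}$ and $\mathrm{Ver}$ are undecidable throughout the neighbourhood, including at its rational points.

**Theorem 3.1.** *Let $\mathbf R$ be aperiodic, $\sigma$ continuous and unbounded, $L\ge2$, and $d>(2L+2)d'$. For almost every choice of layer weights there is a non-empty open set $\mathcal E\subseteq(\mathbb R^d)^8$ with the following property. Every HAT with these layer weights in which some eight symbols have their tuple of embeddings in $\mathcal E$ is robustly undecidable.*

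Aperiodicity is necessary. If $\mathbf R^m=\mathbf I$, a finite automaton simulates the HAT. It records the current position modulo $m$, the current output, and, for each layer, the pairs (feature vector, position modulo $m$) in order of first occurrence.

The proof stores counters in the rotation phases of positions. An attention head can then test, roughly, on which side of the midpoint of two stored points a third point lies. Perturbing the weights distorts this test by an amount that stays fixed however long the computation is. Section 3.1 shows how to count exactly despite this, provided that all counters suffer *the same* distortion. Section 3.2 arranges this by using the same three symbols for all tests, at different phases. Section 3.3 chooses the embeddings.

### 3.1 Counting with Distorted Midpoints

Fix $r\ge1$ and $\varepsilon=1/100$. Let $\nu_1,\dots,\nu_r$ be the standard basis of $\mathbb R^r$. The *directions* are these vectors and the vectors $\nu_1-\nu_s$ for $s\ge2$.

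**Definition 2.** *A* midpoint system *has, for each direction $\nu$, a function*
$$F_\nu(x,y,z)=\nu\cdot(x+y-2z)+E_\nu(x,y,z),\qquad x,y,z\in[-2,2]^r,$$
*where $|E_\nu|\le\varepsilon$ and $E_\nu$ is $\varepsilon$-Lipschitz in each of its three arguments. We write $F_s,E_s$ for $F_{\nu_s},E_{\nu_s}$.*

We compute with two *anchors* $y,y'$, which are points, and nine *stores* $S_0,S_1^\pm,\dots,S_4^\pm$, which are growing sets of points, initially empty. Write $F_\nu(S,y,z)=\max_{x\in S}F_\nu(x,y,z)$. A *test* on a point $z$ is a condition $F_\nu(S,\hat y,z)\le0$ or $F_\nu(S,\hat y,z)\ge0$, where $S$ names a store and $\hat y$ an anchor. There are finitely many tests. Let $\mathrm{B}_\nu$ be the pair of tests
$$F_\nu(S_0,y,z)\le0\le F_\nu(S_0,y',z).$$
The *tube tests* are $\mathrm B_{\nu_2},\dots,\mathrm B_{\nu_r}$. A *step* receives a point $z$, tests it, and then writes it, as follows ($1\le i,j\le4$).

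| Step | Tests | Writes |
|---|---|---|
| anchor | none | sets $y=z$, adds $z$ to $S_0$ |
| anchor$'$ | none | sets $y'=z$ |
| calibrate$_\nu$ | $\mathrm B_\nu$ | nothing |
| start | tube tests | adds $z$ to every $S_i^\pm$ |
| high$_i$ | tube tests, $F_1(S_i^+,y,z)\le0$ | adds $z$ to $S_i^+$ |
| low$_i$ | tube tests, $F_1(S_i^-,y,z)\ge0$ | adds $z$ to $S_i^-$ |
| less$_{ij}$ | $F_1(S_i^+,y',z)\le0\le F_1(S_j^-,y,z)$ | nothing |

Intuitively, incrementing a counter moves its point halfway towards $y$ in the first coordinate. The stores $S_i^+$ and $S_i^-$ bound this point from above and below, as in interval arithmetic. The distance between the anchors limits the freedom in the other coordinates, and it also supplies a margin for comparisons.

**Definition 3.** *A* program *is a finite sequence of instructions $\mathrm{inc}_i$ and $\mathrm{less}_{ij}$ for counters $n_1,\dots,n_4$, which start at zero. The instruction $\mathrm{inc}_i$ increments $n_i$. The program is* valid *if $n_i<n_j$ at every $\mathrm{less}_{ij}$.*

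*Its* step sequence *consists of anchor, anchor$'$, all calibration steps, start, and then the program with each $\mathrm{inc}_i$ replaced by high$_i$, low$_i$. A* solution *assigns a point of $[-2,2]^r$ to each step so that $y\ne y'$ and all tests hold. It is* strict *if the points lie in $(-1,1)^r$ and all tests hold strictly.*

**Lemma 1.** *In every midpoint system, a program with a solution is valid, and a valid program has a strict solution.*

*Proof.* Consider a solution, and put $v=y'-y$ and $\delta=|v|>0$. Calibration gives
$$0\le F_\nu(y,y',z)-F_\nu(y,y,z)\le\nu\cdot v+\varepsilon\delta$$
for each direction $\nu$. Thus all components of $v$ are at least $-\varepsilon\delta$, some component equals $\delta$, and $v[1]\ge(1-\varepsilon)\delta$.

A point $z$ passing the tube tests has $F_s(y,y,z)\in[-(1+\varepsilon)\delta,0]$ for $s\ge2$. For two such points, therefore, $2|z[s]-z'[s]|\le(1+\varepsilon)\delta+\varepsilon|z-z'|$. This gives
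$$|z-z'|\le\max\big(|z[1]-z'[1]|,\ \delta\big).\tag{1}$$
In particular,
$$z[1]-z'[1]\le\delta/2\quad\Longrightarrow\quad z[1]-z'[1]+\varepsilon|z-z'|\le(1/2+\varepsilon)\delta.\tag{2}$$

Fix $i,j$. Let $h_0,h_1,\dots$ be the points added to $S_i^+$, and $l_0,l_1,\dots$ those added to $S_j^-$.

**Claim 1.** *If $l_k$ and $h_k$ exist, then $l_k[1]-h_m[1]\le\delta/2$ for some $m\le k$.*

We use strong induction, starting from $l_0=h_0$. The test on $l_{k+1}$ gives $k'\le k$ with $F_1(l_{k'},y,l_{k+1})\ge0$. Choose $m\le k'$ by the induction hypothesis for $k'$. The test on $h_{k+1}$ gives $F_1(h_m,y,h_{k+1})\le0$. Put $D=l_{k+1}[1]-h_{k+1}[1]$. Subtracting the two inequalities and using (1) and (2), we obtain
$$0\le(1/2+\varepsilon)\delta-2D+\varepsilon\max(|D|,\delta).$$
This forces $D\le\delta/2$, and the claim follows.

Now suppose that a step less$_{ij}$ has point $z$ while $n_j\le n_i$. Some $k\le n_j$ has $F_1(l_k,y,z)\ge0$. The point $h_m$ given by Claim 1 is already in $S_i^+$, so $F_1(h_m,y',z)\le0$. Subtracting gives
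$$0\le(1/2+\varepsilon)\delta-v[1]+\varepsilon\delta<0,$$
a contradiction. Hence the program is valid.

Conversely, consider a valid program. Take $y=0$ and $y'=\rho\,(4,2,\dots,2)$ for a small $\rho>0$. Then $F_\nu(0,y',z)-F_\nu(0,0,z)>\rho$, so any $z$ with $F_\nu(0,0,z)=-\rho$ satisfies $\mathrm B_\nu$ strictly. The intermediate value theorem gives such a point between $-\nu/2$ and $\nu/2$. We use it for calibration.

For $x\in[-1,1]^r$ and $|\eta|,|\rho|\le\varepsilon$, the equations $F_1(x,0,z)=\eta$ and $F_s(0,0,z)=-\rho$, for $s\ge2$, read
$$z[1]=\tfrac12\big(x[1]+E_1(x,0,z)-\eta\big),\qquad z[s]=\tfrac12\big(E_s(0,0,z)+\rho\big).$$
The right-hand sides define a contraction of $[-1,1]^r$ into its interior. So there is a unique solution $z=\Phi_{\eta,\rho}(x)$, and it is continuous in $(x,\eta,\rho)$. Replacing the first equation by $z[1]=-1/2$ likewise defines a point $\xi(\rho)$. For every counter we use
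$$h_0=l_0=\xi(\rho),\qquad h_{k+1}=\Phi_{-\rho,\rho}(h_k),\qquad l_{k+1}=\Phi_{\rho,\rho}(l_k).$$
The tube tests and the tests of the low steps then hold strictly.

As $\rho\to0$, both $h_k$ and $l_k$ tend to $\xi_k$, where $\xi_0=\xi(0)$ and $\xi_{k+1}=\Phi_{0,0}(\xi_k)$. The derivation of (1) applies to these points with $\delta=0$. Hence, on these points, $F_1(x,0,z)$ is strictly increasing in $x[1]$ and strictly decreasing in $z[1]$.

We have $\xi_1[1]\ge-1/4-\varepsilon>\xi_0[1]$. If $\xi_k[1]>\xi_{k-1}[1]$, then
$$F_1(\xi_k,0,\xi_k)>F_1(\xi_{k-1},0,\xi_k)=0=F_1(\xi_k,0,\xi_{k+1}),$$
so $\xi_{k+1}[1]>\xi_k[1]$. It follows that
$$F_1(\xi_m,0,\xi_{k+1})<0\quad\text{for all }m<k.\tag{3}$$
Since also $F_1(h_k,0,h_{k+1})=-\rho$, the tests of the high steps hold strictly for small $\rho$.

For a step less$_{ij}$, let $z$ be $\xi_{n_j+1}$ with its first component slightly decreased. Then $F_1(\xi_{n_j},0,z)>0$, and by (3), $F_1(\xi_m,0,z)<0$ for all $m\le n_i<n_j$. So this step also holds strictly for small $\rho$. There are finitely many steps, so one $\rho$ works for all. ∎

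**Lemma 2.** *From a two-counter machine $\mathcal M$ one can compute a finite automaton $\mathcal A_{\mathcal M}$ that accepts only step sequences of programs, and accepts that of some valid program iff $\mathcal M$ halts.*

*Proof.* Represent the first counter by $n_1-n_2$. An increment becomes $\mathrm{inc}_1$. A decrement of a positive counter becomes $\mathrm{less}_{21}\,\mathrm{inc}_2$. A successful zero test becomes $\mathrm{inc}_2\,\mathrm{less}_{12}\,\mathrm{inc}_1$. Treat the second counter in the same way with $n_3-n_4$. The automaton reads the initial steps and then follows the control graph of $\mathcal M$ to its halting state. ∎

### 3.2 Representing Steps as Words

Let $G$ be the closure of $\{\mathbf R^m:m\in\mathbb Z\}$. It is a compact abelian Lie group. By aperiodicity, its identity component is a torus of dimension $r\ge1$, and this component is open in $G$. For every $m_0$, both $\{\mathbf R^m:m\ge m_0\}$ and $\{\mathbf R^{-m}:m\ge m_0\}$ are dense in $G$. The *phase* of position $j$ in a word of length $n$ is $g_j=\mathbf R^{j-n}$. Distinct positions have distinct phases.

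Fix a Euclidean unit vector $\mathbf q\in\mathbb R^{d'}$ with a non-zero component in every plane, and let $f(g)=\mathbf q\,g\,\mathbf q^T$. This is a weighted average of the cosines of the angles of $g$, so $f(g)<1$ unless $g=\mathbf I$. Let $\gamma:\mathbb R^r\to G$ be the exponential map, which is an open homomorphism. We choose coordinates so that the even analytic function $f\circ\gamma$ satisfies
$$f(\gamma(x))=1-\tfrac12\,x\cdot x+O(|x|^4).\tag{4}$$

Suppose we are given non-empty open sets $W_\ge,W_\le\subseteq\{g\in G:f(g)>0\}$. For a test $c$, let $W_c$ be the one matching its inequality sign, and let $\nu(c)$ be its direction. The next lemma gives each test its own region of $G$.

**Lemma 3.** *There are $\lambda>0$, $\mu\in(1/2,1)$, $\eta\in(0,1)$, positive integers $A_\nu,B_\nu,m_c$, and a finite set $\Gamma$ of positive integers, with the following properties. Write $\langle x\rangle=\gamma(\lambda^2x)$, and call $m_c+A_{\nu(c)}$ and $m_c+B_{\nu(c)}$ the* key offsets *of $c$. The numbers $m_c$, the key offsets and the elements of $\Gamma$ are all distinct, and for $x,y,z\in[-2,2]^r$:*

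1. *$\mathbf R^{m_c}\langle z\rangle\in W_c$, and $f(\mathbf R^m\langle x\rangle)>0$ for every key offset $m$.*
2. *$f(\mathbf R^{m-m_c}\langle x-z\rangle)$ is greater than $\mu$ if $m$ is a key offset of $c$, and less than $\mu$ if $m$ is a key offset of another test.*
3. *The functions $\lambda^{-3}\big(f(\mathbf R^{A_\nu}\langle x-z\rangle)-f(\mathbf R^{B_\nu}\langle y-z\rangle)\big)$ form a midpoint system, even with $\varepsilon/2$ in place of $\varepsilon$.*
4. *If $g\in G\setminus\langle(-2,2)^r\rangle$, then $f(g\mathbf R^m)>1-\eta/2$ for some $m\in\Gamma$. If $g\in\langle[-1,1]^r\rangle$, then $f(g\mathbf R^m)\le1-\eta$ for all $m\in\Gamma$.*

*Proof.* Choose distinct elements $\psi_c\in W_c$, and choose $\mu$ greater than every $f(\psi_{c'}\psi_c^{-1})$ with $c\ne c'$. For the moment, replace $\mathbf R^{m_c},\mathbf R^{A_\nu},\mathbf R^{B_\nu}$ by $\psi_c,\gamma(-\lambda\nu),\gamma(\lambda\nu)$. Items 1 and 2 then hold for small $\lambda$. By (4), the function in item 3 differs from $\nu\cdot(x+y-2z)$ by $O(\lambda)$, both in value and in first derivatives. Fix $\lambda$ so small that item 3 holds with $\varepsilon/4$.

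By compactness, items 1–3 survive small changes of these group elements. Using density, approximate first $\gamma(-\lambda\nu)$ and $\gamma(\lambda\nu)$ by powers with $A_\nu\ne B_\nu$. Then approximate the $\psi_c$ by powers with widely spaced exponents $m_c$.

For item 4, let $U=\langle(-2,2)^r\rangle$, $U_0=\langle[-1,1]^r\rangle$ and $H=\{g:f(g)>1-\eta\}$. As $U$ is open and $U_0\subseteq U$ is compact, we can choose $\eta$ with $U_0HH^{-1}\subseteq U$. For each $g\notin U$, choose $m$ larger than all previous offsets with $f(g\mathbf R^m)>1-\eta/2$. This inequality also holds near $g$, so a finite set $\Gamma$ of these numbers serves the whole compact set $G\setminus U$.

Suppose that $m\in\Gamma$ was chosen for $g$, and that $g'\in U_0$ has $g'\mathbf R^m\in H$. Then $g=g'(g\mathbf R^m)(g'\mathbf R^m)^{-1}\in U$, a contradiction. ∎

Our eight symbols are two keys $\mathtt a,\mathtt b$, a tester $\mathtt t$, a guard $\mathtt g$, a probe $\mathtt p$, two blanks $\Box,\#$, and an end marker $\dashv$.

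**Definition 4.** *The* block *of a step is a word whose positions are numbered from $0$ to the largest offset in Lemma 3. It has*

- *$\mathtt t$ at $m_c$, for each test $c$ that the step performs;*
- *$\mathtt a$ at $m_c+A_{\nu(c)}$, for every test $c$ whose store the step writes;*
- *$\mathtt b$ at $m_c+B_{\nu(c)}$, for every test $c$ whose anchor the step sets;*
- *$\mathtt g$ at each element of $\Gamma$, and $\Box$ elsewhere.*

*The phase of an occurrence of a block is the phase of its position $0$.*

Let $m_*\ge1$ be an integer, to be fixed below. A word is *framed* if it lies in $\{\mathtt a,\mathtt b,\mathtt t,\mathtt g,\Box,\#\}^*\,\mathtt p\,\Box^{m_*-1}\dashv$. Number the transitions of $\mathcal A_{\mathcal M}$ from $1$. Let $\mathcal L_{\mathcal M}$ be the union of the sets
$$\#^{k_1}u_1\Box^*\ \cdots\ \#^{k_N}u_N\Box^*\ \mathtt p\,\Box^{m_*-1}\dashv$$
over all accepting runs $k_1,\dots,k_N$, where $u_i$ is the block of the step read by transition $k_i$.

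Blocks contain no $\#$, and the run condition relates only consecutive groups of $\#$ symbols. So $\mathcal L_{\mathcal M}$ is effectively first-order definable, and hence effectively LTL definable. By choosing the runs of $\Box$ from right to left, we can put the phase of each block in any prescribed non-empty open subset of $G$.

### 3.3 Choosing the Embeddings

Fix a plane whose angle $\alpha$ is an irrational multiple of $\pi$. Identify it with $\mathbb C$ so that $g\in G$ acts as multiplication by $e^{\mathrm i\omega(g)}$, with $\omega(\mathbf R)=\alpha$. The map $\omega$ is a continuous homomorphism onto the circle, so it is open. Let $P(\mathbf x)$ be the complex conjugate of the component of $\mathbf x\mathbf K^2$ in this plane. We assume the following of the layer weights.

- **(G1)** The columns of all $\mathbf Q^\ell$ and $\mathbf K^\ell$, those of $\mathbf V^1$ and $\mathbf V^2$, and $\mathbf u^T$ are jointly linearly independent.
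- **(G2)** The map $\mathbf v\mapsto P(\sigma(\mathbf v\mathbf O^1))$ is not constant.
- **(G3)** The map $\mathbf v\mapsto\sigma(\mathbf v\mathbf O^2)\cdot\mathbf u$ is unbounded.

Under the hypotheses of Theorem 3.1, these hold almost everywhere. For (G1), there are $(2L+2)d'+1\le d$ columns. For (G2) and (G3), the range of $\mathbf v\mapsto\sigma(\mathbf v\mathbf O)$ is unbounded whenever $\mathbf O\ne0$, so the linear functionals bounded on it form a proper subspace. By (G1), we may prescribe the products of an embedding with the listed matrices independently.

**Constants.** The range in (G2) is connected, hence infinite. Choose $\mathbf v_0,\mathbf v_a,\mathbf v_b$ with distinct images $\chi_0,\chi_a,\chi_b$, named so that $\chi_0$ is not on the segment from $\chi_a$ to $\chi_b$. Put
$$\zeta=\frac{2\mathrm i}{\chi_a-\chi_b},\qquad C_0=\max(|\zeta\chi_0|,|\zeta\chi_a|,|\zeta\chi_b|),\qquad C=2C_0+1.$$
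Choose $\omega_0\in(0,\pi/3)$ so small that $\omega$ takes both values $\pm\omega_0$ on $\{f>0\}$. Let $\tau=C\cos\omega_0$, so that $\tau>C_0$. We apply Lemma 3 to the non-empty open sets
$$W_\ge=\{g: f(g)>0,\ \ C\cos\omega(g)-\sin\omega(g)<\tau<C\cos\omega(g)+\sin\omega(g)\},$$
$$W_\le=\{g: f(g)>0,\ \ C\cos\omega(g)+\sin\omega(g)<\tau<C\cos\omega(g)-\sin\omega(g)\}.$$

Choose $\kappa_t\in\mathbb C$ with $\zeta(\kappa_t+\chi_a)=C+\mathrm i$. Then $\zeta(\kappa_t+\chi_b)=C-\mathrm i$. A line strictly separates $\chi_0$ from $\chi_a,\chi_b$, and the numbers $e^{-\mathrm im\alpha}$ are dense in the unit circle. So there are $m_*\ge1$ and $\kappa_p\in\mathbb C$ such that
$$\mathrm{Re}\big(\zeta e^{-\mathrm im_*\alpha}(\kappa_p+\chi)\big)\ \text{ is below }\tau\text{ for }\chi=\chi_0\text{, and above }\tau\text{ for }\chi\in\{\chi_a,\chi_b\}.\tag{5}$$

**The first two layers.** We prescribe the following products for the embedding $\mathbf e$ of each symbol.

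| Symbol | $\mathbf e\mathbf Q^1$ | $\mathbf e\mathbf K^1$ | $\mathbf e\mathbf V^1$ | $P(\mathbf e)$ |
|---|---|---|---|---|
| $\mathtt a$ | $0$ | $\mathbf q$ | $\mathbf v_a$ | $0$ |
| $\mathtt b$ | $0$ | $\mathbf q$ | $\mathbf v_b$ | $0$ |
| $\mathtt t$ | $\mathbf q$ | $0$ | $\mathbf v_0$ | $\kappa_t$ |
| $\mathtt g$ | $0$ | $-(1+\eta)\mathbf q/4$ | $\mathbf v_b$ | $0$ |
| $\mathtt p$ | $-\mathbf q\mathbf R^{-m_*}$ | $-\mathbf q\mathbf R^{-m_*}/4$ | $\mathbf v_0$ | $\kappa_p$ |
| $\Box,\#$ | $0$ | $0$ | $\mathbf v_0$ | $0$ |
| $\dashv$ | $2\mathbf q$ | $2\mathbf q$ | $\mathbf v_0$ | see below |

In layer 1, the end marker of a framed word gives itself score $4$ and every other position at most $2$. Its feature vector therefore becomes $\mathbf x_*=\mathbf e_\dashv+\sigma(\mathbf v_0\mathbf O^1)$. We prescribe $\mathbf e_\dashv\mathbf Q^2$ so that $\mathbf x_*\mathbf Q^2$ is $\zeta$ in the chosen plane and zero elsewhere. We prescribe $\mathbf e_\dashv\mathbf K^2$ so that the end marker gives itself score $\tau$ in layer 2.

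A framed word is *approved* if its end marker attends to itself in layer 2. Fix a framed word $w_0$ containing a guard whose phase $g$ has $f(g)>1-\eta/2$.

**Lemma 4.** *Any HAT with these prescribed products has a neighbourhood in which the following holds. The word $w_0$ is not approved, and for every $\mathcal M$, some word of $\mathcal L_{\mathcal M}$ is approved iff $\mathcal M$ halts.*

*Proof.* We first list the scores on framed words at the prescribed weights.

- In layer 1, a tester at position $i$ gives a key at position $j$ the score $f(g_jg_i^{-1})$. It gives every other visible symbol less than $1/2$.
- In layer 1, the probe gives itself $1/4$, a guard $(1+\eta)f(g_j)/4$, a key $-f(g_j)$, and every other visible symbol $0$.
- In layer 2, the end marker gives a position $j<n$ the score $\mathrm{Re}(\zeta e^{\mathrm i\omega(g_j)}P(\mathbf x_j^1))$. For the probe, this is described by (5). For a tester, it is $C\cos\omega(g_j)-\sin\omega(g_j)$ if the tester attended to an $\mathtt a$, and $C\cos\omega(g_j)+\sin\omega(g_j)$ if it attended to a $\mathtt b$. For every other symbol it is at most $C_0<\tau$, whatever that symbol attended to.

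Once the symbols attended to in layer 1 are given, these scores depend continuously on the weights, uniformly in the phases. With one exception, each comparison below has a positive gap independent of the word and of $\mathcal M$, by compactness. All these comparisons therefore persist in a single neighbourhood.

The exception is a tester's comparison between the keys of its own test. Let $\tilde{\mathbf q},\tilde{\mathbf k}_a,\tilde{\mathbf k}_b$ be the layer-1 query of $\mathtt t$ and keys of $\mathtt a,\mathtt b$ at the perturbed weights. This comparison is governed by
$$F_\nu(x,y,z)=\lambda^{-3}\big(\tilde{\mathbf q}\,\mathbf R^{A_\nu}\langle x-z\rangle\,\tilde{\mathbf k}_a^T-\tilde{\mathbf q}\,\mathbf R^{B_\nu}\langle y-z\rangle\,\tilde{\mathbf k}_b^T\big).$$
The offset $m_c$ cancels, so all tests with direction $\nu$ use exactly this function. By Lemma 3(3), the $F_\nu$ form a midpoint system if the neighbourhood is small enough.

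Consider a word of $\mathcal L_{\mathcal M}$ in which every block has a phase $\langle z\rangle$ with $z\in[-2,2]^r$, and assign these points to the steps. Take a tester for a test $c$ with direction $\nu$, store $S$ and anchor $\hat y$, in a block with point $z$. The keys of $c$ in its own block come after it and are masked. Among the keys of $c$, it therefore sees one $\mathtt a$ for each earlier write to $S$, of which there is at least one, and one $\mathtt b$ for $\hat y$. By Lemma 3(2), it attends to one of them. Hence
$$\text{attending to }\mathtt a\ \Rightarrow\ F_\nu(S,\hat y,z)\ge0,\qquad\text{attending to }\mathtt b\ \Rightarrow\ F_\nu(S,\hat y,z)\le0.\tag{6}$$
By Lemma 3(1), the tester's layer-2 score is below the end marker's own score if the outcome in (6) matches the sign of $c$. Otherwise it is above.

Suppose now that a framed word is approved. By (5), the probe attended to neither a key nor a guard. As $(1+\eta)(1-\eta/2)>1$, no guard has $f(g_j)>1-\eta/2$. In particular, $w_0$ is not approved.

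If the approved word lies in $\mathcal L_{\mathcal M}$, then Lemma 3(4) puts every block phase in $\langle(-2,2)^r\rangle$. Every tester's outcome must match its sign, so all tests hold by (6). Also $y\ne y'$, because distinct positions have distinct phases. We have a solution, and $\mathcal M$ halts by Lemmas 1 and 2.

Conversely, suppose that $\mathcal M$ halts. By Lemmas 1 and 2, some accepted step sequence has a strict solution for the system $F_\nu$. Strict solutions form an open set and $\gamma$ is open, so the block phases of some word of $\mathcal L_{\mathcal M}$ realise one.

In this word the probe attends to itself, by Lemma 3(1), Lemma 3(4) and $(1+\eta)(1-\eta)<1$. By strictness and (6), every tester's outcome matches its sign. In layer 2, all other positions thus score below the end marker, and the word is approved. ∎

It remains to carry approval through the later layers.

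**Lemma 5.** *The embeddings can be completed so that, for some Boolean value $b$ and all nearby weights, a framed word is classified as $b$ iff it is approved.*

*Proof.* Fix the seven embeddings other than $\mathbf e_\dashv$. By masking, the feature vectors at positions $j<n$ do not depend on $\mathbf e_\dashv$. They are bounded uniformly over framed words and nearby weights. So there is $C_1$ with $|\sigma(\mathbf x_j^{\ell-1}\mathbf V^\ell\mathbf O^\ell)\cdot\mathbf u|\le C_1$ for all $j<n$ and all $\ell$.

By (G3), choose $\mathbf v_*$ such that $Z=\sigma(\mathbf v_*\mathbf O^2)\cdot\mathbf u$ satisfies $|Z|>2LC_1+2$. Prescribe
$$\mathbf x_*\mathbf V^2=\mathbf v_*,\qquad\mathbf x_*\cdot\mathbf u=\theta-Z/2,\qquad\mathbf e_\dashv\mathbf Q^\ell=N\mathbf q,\quad\mathbf e_\dashv\mathbf K^\ell=-N\mathbf q\quad(\ell\ge3),$$
where $N$ is large.

We claim that the end marker does not attend to itself in any layer $\ell\ge3$. Inductively, $\mathbf x_n^{\ell-1}-\mathbf e_\dashv$ is bounded independently of $N$. So its score for itself is $-N^2+O(N)$, while its other scores have absolute value $O(N)$. This proves the claim.

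It follows that $\mathrm{out}(w)$ is within $LC_1$ of $\theta+Z/2$ if $w$ is approved, and within $LC_1$ of $\theta-Z/2$ otherwise. Take $b=\mathtt{True}$ iff $Z>0$. With $N$ fixed, these comparisons have uniform positive gaps, so they persist for nearby weights. ∎

*Proof of Theorem 3.1.* Take layer weights satisfying (G1)–(G3) and the embeddings above. Let $\varphi_{\mathcal M}$ define $\mathcal L_{\mathcal M}\cup\{w_0\}$. The blocks and $w_0$ are fixed finite objects, so $\varphi_{\mathcal M}$ is computable from $\mathcal M$. By Lemmas 4 and 5, throughout an open neighbourhood of the weights, $\varphi_{\mathcal M}$ is a sufficient reason for $w_0$ iff $\mathcal M$ does not halt. Let $\mathcal E$ be the slice of this neighbourhood at the given layer weights. Further symbols play no role, since no model of $\varphi_{\mathcal M}$ contains them. ∎

### 3.4 Random and Narrow Transformers

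**Corollary 1.** *Assume the hypotheses of Theorem 3.1. Draw the layer weights from a distribution with a density. Draw the embeddings independently of them and of each other from a fixed distribution with an everywhere positive density. With probability tending to $1$ as $|\Sigma|\to\infty$, the resulting HAT $T$ is robustly undecidable, and no algorithm decides $\mathrm{SR}(T)$ even with an oracle for the digits of the weights.*

*Proof.* Condition on layer weights for which the theorem holds, and let $p_0>0$ be the probability of $\mathcal E$. Splitting the alphabet into groups of eight shows that robust undecidability fails with probability at most $(1-p_0)^{\lfloor|\Sigma|/8\rfloor}$. Dominated convergence gives the first statement. The second follows because the oracles that compute the halting problem form a null set (Sacks, 1963). ∎

Without the width condition, we still obtain an open set of weights.

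**Proposition 1.** *Let $\mathbf R$ be aperiodic, $\sigma$ continuous and unbounded with $\sigma(0)=0$, $L\ge2$, $d\ge10$, and $|\Sigma|\ge8$. Then some HAT of this shape is robustly undecidable.*

*Proof.* Use the first eight standard basis vectors as embeddings. Let $\mathbf O^1[1,9]=\mathbf O^2[1,10]=1$, and let all other entries of all $\mathbf O^\ell$ be zero. Fix the rows after the eighth of the remaining matrices and of $\mathbf u^T$, so that row 9 of $\mathbf K^2$ is non-zero in the chosen plane and $\mathbf u[10]=1$. Then (G2) and (G3) hold.

We used (G1) only to prescribe products with embeddings. These products are now the first eight rows of the matrices, which we set directly. All layer updates vanish in the first eight coordinates, and earlier positions do not involve the row of $\dashv$. So setting the rows in the order used above changes none of the constants chosen before them. ∎

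This includes the ReLU activation and the dimensions $d=32$, $d'=16$ used by Anonymous (2027).

## 4 Decidability for Softmax Attention

In this section we fix a softmax transformer $T$. All implicit constants may depend on $T$.

**Theorem 4.1.** *Let $T$ be a masked softmax transformer with standard maps and algebraic rotary angles, and fix all its weights except $\theta$. For almost every $\theta$, the problems $\mathrm{Ver}(T)$ and $\mathrm{SR}(T)$ can be solved in polynomial space from polynomially many digits of the weights. Given these digits, they reduce in polynomial time to LTL satisfiability, and a shortest sufficient reason for a given word can be computed in polynomial space.*

The problem $\mathrm{Ver}(T)$ is no easier than satisfiability over $\Sigma$, since $\varphi$ is unsatisfiable iff the answer is positive for both values of $b$. To prove the theorem, we shorten the models of a formula and then evaluate them in small space.

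### 4.1 Short Witnesses

Let $\beta=(\beta_1,\dots,\beta_r)$ be a basis of the additive group generated by the angles, and let $\mathbb T=(\mathbb R/2\pi\mathbb Z)^r$. Then $\mathbf R^m=\iota(m\beta)$ for a Lipschitz homomorphism $\iota$ from $\mathbb T$ to rotation matrices. Throughout, $0<\delta<1/2$.

**Lemma 6.** *In an automaton with $s$ states, a path of length $m$ can be replaced by a path with the same endpoints and length $m'\le(s/\delta)^{O(1)}$, such that $m\beta$ and $m'\beta$ are within $\delta$ in $\mathbb T$.*

*Proof.* We use the following case of Baker (1975, Theorem 3.1). If $b_0,b_1$ are algebraic numbers of bounded degree and height at most $B\ge2$, then $b_0+b_1\log(-1)$ is zero or has modulus at least $B^{-O(1)}$. Since $\pi$ is transcendental, it follows that for non-zero $h\in\mathbb Z^r$ the distance from $h\cdot\beta$ to $2\pi\mathbb Z$ is at least $(2|h|)^{-O(1)}$.

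For $1\le c\le s$, the Erdős–Turán–Koksma inequality (Drmota & Tichy, 1997) bounds the discrepancy of $c\beta,2c\beta,\dots,Nc\beta$, for every integer $H\ge1$, by
$$O\Big(\frac1H+\sum_{0<|h|\le H}\Big|\frac1N\sum_{k=1}^Ne^{\mathrm ikc\,h\cdot\beta}\Big|\Big)=O\Big(\frac1H+\frac{(2sH)^{O(1)}}N\Big).$$
So these points are $\delta$-dense in $\mathbb T$ for some $N=(s/\delta)^{O(1)}$. This is trivial if $r=0$.

If $m<s$, keep the path. Otherwise it visits a state on a cycle of some length $c\le s$. Take shortest paths to and from this state, and insert a suitable number $k\le N$ of turns around the cycle. ∎

Let $\Omega=\Sigma\times\mathbb T$, with the metric of $\mathbb T$ increased by $1$ when the symbols differ. The *token* at position $j$ is $t_j=(w_j,j\beta)$. For a factor $u$ of a word, let $\mu_u$ be the empirical distribution of its tokens.

**Lemma 7.** *Let $M=\lceil\delta^{-2}\rceil$, $v=u_0u_1\cdots u_M$ and $v'=u_0'u_1'\cdots u_M'$, where $u_0,u_0'$ may be empty. Suppose that:*

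1. *for some $B\ge1$, $|u_0|\le B\le|u_k|\le(1+\delta)B$ for all $k\ge1$, and likewise for $v'$ with some $B'\ge1$;*
2. *$|\int h\,d\mu_{u_k}-\int h\,d\mu_{u'_k}|\le4\delta$ for all $k\ge1$ and all $1$-Lipschitz $h:\Omega\to[-1,1]$;*
3. *$|v|\beta$ and $|v'|\beta$ are within $\delta$.*

*Then $|\mathrm{out}(va)-\mathrm{out}(v'a)|=O(\delta)$ for every $a\in\Sigma$.*

*Proof.* For the word $va$, we define maps $X_i^\ell:\Omega\to\mathbb R^d$, giving the feature vector that a token would obtain by attending to the first $i$ positions. Let $X_i^0(b,z)=\mathbf e_b$. For a head of layer $\ell$ with maps $q,k,v$, and tokens $t=(b,z)$ and $t'=(b',z')$, put
$$\Psi(\mathbf x,t;\mathbf x',t')=\exp\big(q(\mathbf x)\,\iota(z'-z)\,k(\mathbf x')^T\big)\cdot\big(v(\mathbf x'),1\big),$$
$$Y_i(t)=\frac1i\sum_{j\le i}\Psi\big(X_i^{\ell-1}(t),t;\mathbf x_j^{\ell-1},t_j\big).$$
The head's output is the first part of $Y_i(t)$ divided by its last component. Applying the layer's map to $X_i^{\ell-1}(t)$ and the head outputs defines $X_i^\ell(t)$. Then $\mathbf x_i^\ell=X_i^\ell(t_i)$.

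By induction on $\ell$, these quantities are bounded and the denominators are bounded away from zero. All maps involved are therefore Lipschitz on the relevant sets. The same induction shows that $X_i^\ell$ is $O(1)$-Lipschitz and that $\sup_t|X_{i+1}^\ell(t)-X_i^\ell(t)|=O(1/i)$.

Let $i_k=|u_0\cdots u_k|$. For a position $j$ in $u_m$ with $m\ge1$, we get $\mathbf x_j^{\ell-1}=X_{i_m}^{\ell-1}(t_j)+O(1/m)$. In the average $Y_{i_k}$, the factor $u_0$ has weight at most $1/k$, and each other factor has weight $(1+O(\delta+1/k))/k$. Therefore
$$Y_{i_k}(t)=\frac1k\sum_{m=1}^k\int\Psi\big(X_{i_k}^{\ell-1}(t),t;X_{i_m}^{\ell-1}(t'),t'\big)\,d\mu_{u_m}(t')+O\Big(\delta+\frac{\log 2k}k\Big),$$
and similarly for $v'a$.

Let $\Delta_\ell(k)$ be the uniform distance between $X^\ell_{i_k}$ and its counterpart for $v'a$. The integrands are bounded and $O(1)$-Lipschitz in $t'$, so condition 2 gives
$$\Delta_\ell(k)=O\Big(\Delta_{\ell-1}(k)+\frac1k\sum_{m=1}^k\Delta_{\ell-1}(m)+\delta+\frac{\log2k}k\Big).$$
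Since $\Delta_0=0$, induction yields $\Delta_\ell(k)=O(\delta+k^{-1/2})$. Thus $\Delta_L(M)=O(\delta)$. Moving to the last position changes each map by $O(1/M)$, and the two last tokens are within $\delta$ by condition 3. ∎

**Lemma 8.** *If an automaton with $s$ states accepts $w$, then it accepts a word $w'$ of length $(s/\delta)^{O(1)}$ with $|\mathrm{out}(w)-\mathrm{out}(w')|=O(\delta)$.*

*Proof.* Partition $\Omega$ into $J=\delta^{-O(1)}$ cells of diameter at most $\delta/4$. Put $M=\lceil\delta^{-2}\rceil$ and $S=\lceil4J/\delta^2\rceil\ge M$. Let $\Lambda\ge1$ be the length bound of Lemma 6 for accuracy $\delta/(M(S+1)+1)$, and put $D=\lceil2\Lambda/\delta\rceil$. All these numbers are $(s/\delta)^{O(1)}$.

Write $w=va$. If $|v|<MSD$, take $w'=w$. Otherwise let $N=\lfloor|v|/(MD)\rfloor\ge S$, and write $v=u_0\cdots u_M$ with $|u_k|=ND$ for $k\ge1$. Then $|u_0|<MD\le ND$.

Cut each $u_k$ with $k\ge1$ into $N$ pieces of length $D$. The cell frequencies of a piece form a probability vector in $\mathbb R^J$. For $S$ pieces sampled without replacement, the expected squared Euclidean distance between their mean and the mean of all $N$ pieces is at most $1/S$. So some choice has $\ell_1$ error at most $\sqrt{J/S}\le\delta/2$. For this choice, every $h$ as in Lemma 7 has an average over the chosen pieces within $\delta$ of $\int h\,d\mu_{u_k}$.

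Keep the chosen pieces. Along an accepting run, use Lemma 6 to replace $u_0$ and each of the at most $S+1$ remaining gaps in each $u_k$. This gives an accepted word $w'=u_0'\cdots u_M'a$ with
$$|u'_0|\le SD\le|u'_k|\le SD+(S+1)\Lambda\le(1+\delta)SD\qquad(k\ge1).$$
Each kept token moves by at most $\delta$, and so does the last token. The replacements make up at most a fraction $\delta$ of each $u'_k$ with $k\ge1$. The error in condition 2 is thus at most $\delta+\delta+2\delta$, and Lemma 7 applies. ∎

### 4.2 Verification in Polynomial Space

For the automaton of a formula, the words of Lemma 8 are still too long to store. We evaluate them by combining polynomial approximation of the exponential (Alman & Song, 2023) with the running sums of linear attention (Katharopoulos et al., 2020).

**Lemma 9.** *The value $\mathrm{out}(w)$ can be computed to within $2^{-p}$ in space $(p+\log|w|)^{O(1)}$, reading $w$ once from left to right.*

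*Proof.* Each score is the inner product of the bounded vectors $q(\mathbf x_i^{\ell-1})\mathbf R^{-i}$ and $k(\mathbf x_j^{\ell-1})\mathbf R^{-j}$. Compute these vectors and $v(\mathbf x_j^{\ell-1})$ to $p'$ bits, and call the results $\hat q_i,\hat k_j,\hat v_j$. Replace the exponential by a Taylor polynomial of degree $O(p')$ that is accurate to $2^{-p'}$ on the bounded range of scores.

The numerator and denominator of a head then become linear combinations of the sums $\sum_{j\le i}\mathfrak m(\hat k_j)\cdot(\hat v_j,1)$, with coefficients depending only on $\hat q_i$. Here $\mathfrak m$ ranges over the $O(p')^{d'}$ monomials of degree $O(p')$. We maintain each sum exactly, using $O(p'^2+\log|w|)$ bits.

Suppose that all feature vectors of one layer have error at most $\eta\le1$. After division by $i$, numerators and denominators are averages of Lipschitz terms, and the denominators are bounded below. So the next layer has error $O(\eta+2^{-p'})$, independently of $|w|$. Hence $p'=p+O(1)$ suffices. ∎

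*Proof of Theorem 4.1.* For a satisfiable formula $\varphi$, let $\mathrm{hi}(\varphi)$ and $\mathrm{lo}(\varphi)$ be the supremum and infimum of $\mathrm{out}$ over its models. They do not depend on $\theta$.

For some constant $C$ there are at most $C^m$ formulas of length $m$. The thresholds within $(2C)^{-m}$ of one of their values $\mathrm{hi}$ or $\mathrm{lo}$ form a set of measure at most $4\cdot2^{-m}$. By the Borel–Cantelli lemma, almost every $\theta$ lies in only finitely many of these sets and equals none of the values. For such a $\theta$ there is an integer $c$ with
$$|\mathrm{hi}(\varphi)-\theta|>2^{-c|\varphi|}\quad\text{and}\quad|\mathrm{lo}(\varphi)-\theta|>2^{-c|\varphi|}\qquad\text{for all satisfiable }\varphi.\tag{7}$$

Given $\varphi$, put $p=c|\varphi|+2$. Suppose that some model is classified $\mathtt{True}$. By (7), some model has output above $\theta+4\cdot2^{-p}$. By Lemma 8, a model of length $2^{O(|\varphi|)}$ has output above $\theta+3\cdot2^{-p}$. If instead no model is classified $\mathtt{True}$, then every model has output below $\theta-4\cdot2^{-p}$.

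To distinguish these cases, guess a word within the length bound, symbol by symbol, together with an accepting run of the automaton of $\varphi$. Evaluate the word by Lemma 9 and compare the result with $\theta$ rounded to $p$ bits. The value $\mathtt{False}$ is treated symmetrically using $\mathrm{lo}$. This solves $\mathrm{Ver}(T)$ in polynomial space by Savitch's theorem.

For $\mathrm{SR}(T)$, check that $w\models\varphi$, determine $T(w)$ by applying $\mathrm{Ver}(T)$ to $\varphi_w$, and then apply it to $\varphi$. With the required digits appended to the input, both algorithms decide PSPACE languages, which reduce to LTL satisfiability. Finally, $\varphi_w$ is itself a sufficient reason for $w$. A shortest one is therefore found by trying all formulas of length at most $|\varphi_w|$. ∎

## 5 Conclusion

We showed that exact LTL verification does not extend to masked hard attention with aperiodic rotary encodings. For wide single-head models with at least two layers, it is undecidable for most weights once the alphabet is large. For standard softmax decoders, at almost every threshold, it reduces to LTL satisfiability.

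Both results are asymptotic and assume exact arithmetic. The alphabet size needed in Corollary 1 may be enormous, and the degree of the polynomial in Theorem 4.1 grows with the head dimension. We do not know whether undecidability is also typical for narrow or unmasked HATs, or whether it can occur with a single layer.

## References

J. Alman and Z. Song. Fast attention requires bounded entries. In *NeurIPS*, 2023.

Anonymous. Extracting linear temporal logic formulas from hard attention transformers. Under review at *ICLR*, 2027.

E. Asarin and A. Bouajjani. Perturbed Turing machines and hybrid systems. In *LICS*, 2001.

A. Baker. *Transcendental Number Theory*. Cambridge University Press, 1975.

P. Bergsträßer, R. Cotterell, and A. W. Lin. Transformers are inherently succinct. arXiv:2510.19315, 2025.

G. De Giacomo and M. Y. Vardi. Linear temporal logic and linear dynamic logic on finite traces. In *IJCAI*, 2013.

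M. Drmota and R. F. Tichy. *Sequences, Discrepancies and Applications*. Springer, 1997.

T. Furuya, M. V. de Hoop, and G. Peyré. Universality and generalization of causal transformers across context lengths. arXiv:2609.35055, 2026.

D. Gabbay, A. Pnueli, S. Shelah, and J. Stavi. On the temporal analysis of fairness. In *POPL*, 1980.

T. A. Henzinger and J.-F. Raskin. Robust undecidability of timed and hybrid systems. In *HSCC*, 2000.

Z. Izzo, E. Nichani, and J. D. Lee. Quantitative bounds for length generalization in transformers. arXiv:2510.27015, 2025.

S. Jerad, A. Svete, J. Li, and R. Cotterell. Unique hard attention: A tale of two sides. In *ACL*, 2025.

S. Jerad, A. Svete, J. Li, and R. Cotterell. Disentangling the expressivity of RoPE. arXiv:2608.11909, 2026.

H. Kamp. *Tense Logic and the Theory of Linear Order*. PhD thesis, UCLA, 1968.

A. Katharopoulos, A. Vyas, N. Pappas, and F. Fleuret. Transformers are RNNs: Fast autoregressive transformers with linear attention. In *ICML*, 2020.

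O. Lichtenstein, A. Pnueli, and L. D. Zuck. The glory of the past. In *Logics of Programs*, 1985.

M. Minsky. *Computation: Finite and Infinite Machines*. Prentice-Hall, 1967.

H. Pasten, F. Urrutia, H. Jimenez, C. B. Calderon, C. Rojas, and A. Kozachinskiy. Continuity and isolation lead to doubts or dilemmas in large language models. arXiv:2505.10606, 2025.

*Rotary transformers recognize no new regular languages.* Preprint, arXiv:2612.47198.

G. E. Sacks. *Degrees of Unsolvability*. Princeton University Press, 1963.

M. Sälzer, E. Alsmann, and M. Lange. Transformer encoder satisfiability: Complexity and impact on formal reasoning. In *ICLR*, 2025.

A. P. Sistla and E. M. Clarke. The complexity of propositional linear temporal logics. *Journal of the ACM*, 32(3), 1985.

J. Su, M. Ahmed, Y. Lu, S. Pan, W. Bo, and Y. Liu. RoFormer: Enhanced transformer with rotary position embedding. *Neurocomputing*, 568, 2024.

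*Testing rates for rotary transformers.* Preprint, arXiv:2612.44736.

A. Vaswani et al. Attention is all you need. In *NeurIPS*, 2017.

A. Yang, D. Chiang, and D. Angluin. Masked hard-attention transformers recognize exactly the star-free languages. In *NeurIPS*, 2024.

A. Yang, P. Bergsträßer, G. Zetzsche, D. Chiang, and A. W. Lin. Length generalization bounds for transformers. In *ICML*, 2026.

Z. Zhong and J. Andreas. Algorithmic capabilities of random transformers. In *NeurIPS*, 2024.
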